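# A lattice point limit on predicting spike synchrony from mean field dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Park and Ermentrout (2018) predict the synchrony of two neural populations from the mean field of their slow synapses. Their mean field must stay within $O(\varepsilon)$ of a fixed point, where $\varepsilon$ sets the synaptic decay rate. We ask how accurate such a prediction can be when the mean field moves by an amount of order one. We work on bounded intervals of slow time, on which both populations keep firing and the ratio of their rates has only nondegenerate critical points.

A phase model then holds, uniformly in the network size, with error $O(\varepsilon^{1/3})$. The error is $O(\varepsilon^{1/2})$ if the critical values of the ratio satisfy a Diophantine condition. Theta neurons show that both exponents are sharp.

We next consider the logarithmic growth of phase gaps in suitably prepared clusters of identical one-dimensional neurons. In the Diophantine case, its worst-case prediction error is $O(\varepsilon^{1/2})$ if and only if inhibition has the same relative effect at reset as at threshold. Theta neurons meet this condition and leaky integrate-and-fire neurons do not. Finally, we give an explicit network and initial clusters for which the error is $\varepsilon E(1/\varepsilon)/8+O(\varepsilon^{1/2})$, where $E$ is the remainder in the Gauss circle problem. For this example, accuracy $\varepsilon^{1/2-o(1)}$ is equivalent to Hardy's conjecture.

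## 1 Lead Paragraph

A slow synapse carries a smooth record of the firing rate, together with a small sawtooth left by individual spikes. When two populations fire at almost the same rate, the sawtooth of one can synchronize the other. When the ratio of their rates keeps changing, this influence nearly cancels. What is left depends on the neuron. A neuron whose sensitivity jumps at reset samples the sawtooth once per spike, and the sum of these samples is the error made in counting integer points under a curve. We build a network for which the curve is a circle. Finding the exact accuracy of its mean field prediction is then the same as solving an old problem in number theory.

## 2 Introduction

Slow synapses allow a spiking network to be replaced by equations for its firing rates [1]. Rubin, Rubin and Ermentrout [2] observed that they also act as weak coupling, so that synchrony can be studied with phase models. Park and Ermentrout [3] extended this idea to two populations whose mean field oscillates about a point of equal firing rates with amplitude $O(\varepsilon)$. Their derivation is formal and is supported by simulations.

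The present study treats motions of order one and proves upper and lower bounds on the error. The network consists of $N$ excitatory ($k=x$) and $N$ inhibitory ($k=y$) neurons:

$$\frac{dv_i^k}{dt}=F^k(v_i^k,s,\tau)+\varepsilon G_i^k(v_i^k,\tau),\tag{1}$$

$$\mu^k\frac{ds^k}{dt}=\varepsilon\Big[-s^k+\frac1N\sum_{i=1}^N\sum_j\delta(t-t^k_{i,j})\Big].\tag{2}$$

Here $s=(s^x,s^y)$, the $t^k_{i,j}$ are spike times, $\mu^k>0$, and $\tau=\varepsilon t$. A prime on a function of slow time denotes $d/d\tau$. This is the network of [3], with an optional slow input that we use only in Section 4.4. If $\omega^k(s,\tau)$ is the firing rate at frozen $(s,\tau)$ and $\varepsilon=0$, the mean field is

$$\mu^k(\bar s^k)'=-\bar s^k+\omega^k(\bar s,\tau).\tag{3}$$

We fix a solution $\bar s$ on an interval $[0,L]$, independent of $\varepsilon$, and write $\omega^k(\tau)$ for the rates along it. Our assumptions are as follows.

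- The functions $F^k$ and $G_i^k$ are smooth, with bounds that are uniform in $i$ and $N$.
- For $s$ near $\bar s(\tau)$, each population is of one of two types.
  - A *smooth* neuron has an exponentially stable limit cycle in a Euclidean space. It spikes on a section that the cycle crosses transversally once per period.
  - A *reset* neuron has $v\in[0,1]$ and $F^k>0$. It spikes and returns to $0$ on reaching $1$. Theta and integrate-and-fire neurons are of this type.
- Initially $s-\bar s=O(\varepsilon)$, and smooth neurons are within $O(\varepsilon)$ of their cycles.
- The ratio $\rho=\omega^y/\omega^x$ has no point in $[0,L]$ where $\rho'=\rho''=0$.

Some statements also use a Diophantine condition.

**(D)** There is $c>0$ such that each critical value $r$ of $\rho$ satisfies $|r-p/q|\ge cq^{-5/2}$ for all integers $p$ and $q\ge1$.

Almost every real number has this property, and the condition is empty if $\rho'$ has no zeros. We set

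$$\eta=\varepsilon^{1/2}\ \text{ if (D) holds},\qquad \eta=\varepsilon^{1/3}\ \text{ otherwise}.$$

Throughout, $\varepsilon$ is sufficiently small. Constants in upper bounds do not depend on $\varepsilon$, $N$ or the initial phases.

The argument runs as follows. We first derive a phase model with error $O(\eta)$ (Theorem 1) and show that both values of $\eta$ are attained (Theorem 2). We then ask how quickly a tight cluster spreads or contracts. Its growth differs from the prediction by a weighted lattice point sum. From this we determine when the error is $O(\varepsilon^{1/2})$ under (D) (Theorem 3), and we construct the circle example (Theorem 4). The last two theorems are the main contribution.

## 3 Derivation of the Phase Model

Let $\Psi^k(v,\tau)$ be the asymptotic phase of the neuron frozen at $(\bar s(\tau),\tau)$. We measure it in cycles from the spike, so that $\Psi^k_v\cdot F^k=\omega^k$. For a reset neuron, $\Psi^k=\omega^k\int_0^v dv/F^k$. Lift the phases to the real line and write

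$$\psi_i^k=\Psi^k(v_i^k,\tau)=\frac{\Theta^k(\tau)}{\varepsilon}+\theta_i^k,\qquad \Theta^k(\tau)=\int_0^\tau\omega^k,\qquad s=\bar s+\varepsilon w.$$

At the point of the frozen cycle with phase $\psi$, define

$$P^{kl}(\psi,\tau)=\Psi_v^k\cdot F^k_{s^l},\qquad Q_i^k(\psi,\tau)=\Psi_v^k\cdot G_i^k+\Psi^k_\tau .$$

These functions are smooth for $0\le\psi\le1$, but their periodic extensions may jump. The arguments $\psi=0$ and $\psi=1$ will denote the limits just after and just before the spike. Let $\beta^{kl}(\tau)$ and $B_i^k(\tau)$ be the means of $P^{kl}$ and $Q_i^k$ over $\psi$. We write $\langle\cdot\rangle$ for a population mean, and

$$f(\psi)=\tfrac12-\psi+\lfloor\psi\rfloor$$

for the sawtooth of [3]. Its Fourier series is $\sum_{q\ge1}\sin(2\pi q\psi)/(\pi q)$.

Suppose for now that $|w|\le W$. Exponential stability keeps smooth neurons within $O(\varepsilon)$ of their cycles. For either type, the chain rule then gives

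$$(\theta_i^k)'=\sum_lP^{kl}(\psi_i^k,\tau)w^l+Q_i^k(\psi_i^k,\tau)+O(\varepsilon).\tag{4}$$

Up to a constant, the spike count of a neuron is $\lfloor\psi_i^k\rfloor+\zeta_i^k$. For reset neurons $\zeta_i^k=0$. For smooth neurons $|\zeta_i^k|\le1$, and $\zeta_i^k=0$ unless the phase is within $O(\varepsilon)$ of an integer. Thus $\int_0^L|\zeta_i^k|=O(\varepsilon)$. Define $U$ by

$$w^k=U^k+\frac1{\mu^k}\langle f(\psi^k)+\zeta^k\rangle.\tag{5}$$

Subtracting (3) from (2) shows that $U$ is continuous and satisfies the exact equation

$$\mu^k(U^k)'=-w^k+\langle(\theta^k)'\rangle.\tag{6}$$

Once $\varepsilon$ is small in terms of $W$, Equations (4)–(6) give $|w-U|\le C$ and $|U'|\le C(1+|U|)$, with $C$ independent of $W$. Gronwall's inequality therefore bounds $w$ independently of $W$. Since the jumps of $w$ are bounded, a sufficiently large $W$ is never reached. Hence $w$, $U'$ and all $(\theta_i^k)'$ are bounded on $[0,L]$.

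### 3.1 Averaged Equations

By a *phase of population $k$* we mean any function $\Theta^k/\varepsilon+\theta$ with $\theta'=O(1)$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *Let $A_1,A_2$ be $1$-periodic in their first argument and Lipschitz on $[0,1)\times[0,L]$. Let $\psi$ be a phase of either population, and let $\Delta$ be continuous with total variation $V$ on an interval $J$. Then*

$$\int_JA_1(\psi,\tau)A_2(\psi+\Delta,\tau)\,d\tau=\int_J\int_0^1A_1(a,\tau)A_2(a+\Delta,\tau)\,da\,d\tau+O(\varepsilon(1+V)).$$

**Lemma 2.** *Let $A$ be the periodic extension of a smooth function on $[0,1]\times[0,L]$. If $\psi$ and $\tilde\psi$ are phases of different populations, then, uniformly in $\tau$,*

$$\int_0^\tau A(\psi,\sigma)f(\tilde\psi)\,d\sigma=O(\eta).$$

So only a population's own sawtooth survives averaging. With $H^k(\phi,\tau)=\int_0^1P^{kk}(\psi,\tau)f(\psi+\phi)\,d\psi$, the phase model is

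$$\begin{aligned}(\vartheta_i^k)'&=\sum_l\beta^{kl}u^l+B_i^k+\frac1{N\mu^k}\sum_{j=1}^NH^k(\vartheta_j^k-\vartheta_i^k,\tau),\\ \mu^k(u^k)'&=-u^k+\langle(\vartheta^k)'\rangle.\end{aligned}\tag{7}$$

The variable $u$ is the feedback of the phases on the synapses. It cancels from phase differences within a population. These differences therefore obey closed equations driven by the mean field.

**Theorem 1.** *Under the assumptions of Section 2, let $(\vartheta,u)$ solve (7) with initial value $(\theta(0),U(0))$. Then on $[0,L]$,*

$$s-\bar s=O(\varepsilon),\qquad \max_{i,k}|\theta_i^k-\vartheta_i^k|+|U-u|=O(\eta).$$

*Proof.* The first bound was shown above. Insert (5) into (4) and (6), and integrate. Terms containing $\zeta$ contribute $O(\varepsilon)$. Lemma 2 bounds the terms $P^{kl}(\psi_i^k,\tau)f(\psi_j^l)$ with $l\ne k$. Lemma 1 averages all the others with error $O(\varepsilon)$.

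Thus $(\theta,U)$ satisfies the integral form of (7) up to $O(\eta)$. Since $f$ has bounded variation, $H^k$ is Lipschitz. The vector field of (7) is then Lipschitz in the maximum norm, uniformly in $N$, and Gronwall's inequality finishes the proof. ∎

### 3.2 Growth of Gaps in a Cluster

Theorem 1 does not resolve phase differences smaller than $\eta$, so it cannot tell whether a tight cluster is spreading. To study this, let both populations be of reset type, with $N\ge2$ and $G_i^k=G^k$ independent of $i$. We call a solution *clustered at* $\alpha=(\alpha^x,\alpha^y)$ if

$$|\theta_i^k(0)-\alpha^k|\le\varepsilon^{1/2},\qquad |U(0)|\le\varepsilon^{1/2},\qquad \theta_1^x(0)>\dots>\theta_N^x(0).$$

By (5), the middle condition is a choice of $s(0)$. The logarithmic growth of the $j$th excitatory gap is

$$\Lambda_j(\tau)=\log\frac{\psi_j^x(\tau)-\psi_{j+1}^x(\tau)}{\psi_j^x(0)-\psi_{j+1}^x(0)},\qquad 1\le j<N.$$

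Since $H^x_\phi(\phi,\tau)=P^{xx}(-\phi,\tau)-\beta^{xx}$, the one-sided linearization of (7) at synchrony predicts the value

$$\bar\Lambda_j(\tau)=\frac1{\mu^x}\int_0^\tau\Big[\beta^{xx}-\Big(1-\frac jN\Big)P^{xx}(0,\sigma)-\frac jNP^{xx}(1,\sigma)\Big]d\sigma.\tag{8}$$

Let $\vartheta_i^k=\alpha^k+\gamma^k(\tau)$ be the synchronous solution of (7) with $\gamma(0)=u(0)=0$. The function $\gamma$ is smooth and independent of $\alpha$, $\varepsilon$ and $N$. Put

$$R=1/\varepsilon,\qquad X=R\Theta^x+\alpha^x+\gamma^x,\qquad Y=R\Theta^y+\alpha^y+\gamma^y.$$

By Theorem 1 and Lipschitz dependence in (7), a clustered solution satisfies

$$\psi_i^x=X+O(\eta),\qquad \psi_i^y=Y+O(\eta).\tag{9}$$

Define the predicted spike times $\sigma_n\in[0,L]$ by $X(\sigma_n)=n$, and let $Y_n=Y(\sigma_n)$. Finally, let

$$\kappa(\tau)=\frac{P^{xy}(0,\tau)-P^{xy}(1,\tau)}{\mu^y\omega^x}=\frac1{\mu^y}\frac{\partial}{\partial s^y}\log\frac{F^x(0,s,\tau)}{F^x(1,s,\tau)}\bigg|_{s=\bar s(\tau)}.\tag{10}$$

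This coefficient compares the relative effect of inhibition at reset with its relative effect at threshold.

**Lemma 3.** *There is a constant $C$ such that the following holds with $\delta=C\eta$. For each clustered solution and each $j$, there are numbers $f_n$ with*

$$f(Y_n-\delta)-2\delta\le f_n\le f(Y_n+\delta)+2\delta\tag{11}$$

*such that, for all $\tau\in[0,L]$,*

$$\Lambda_j(\tau)-\bar\Lambda_j(\tau)=\varepsilon\sum_{\sigma_n\le\tau}\kappa(\sigma_n)f_n+O(\eta).\tag{12}$$

*The sum in (12) is $O(R^{2/3})$.*

*Proof.* **Step 1: a test neuron.** Add an excitatory neuron that receives $s$ but does not contribute to it. Give it an initial phase $a$ between $\psi_{j+1}^x(0)$ and $\psi_j^x(0)$. Its phase obeys the same scalar equation $\varepsilon\psi'=V(\psi,\tau)$ as the other excitatory phases. Between integer values of $\psi$,

$$V=\omega^x+\varepsilon A+O(\varepsilon^2),\qquad A=P^{xx}w^x+P^{xy}w^y+Q^x,$$

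and this expansion may be differentiated in $\psi$.

Since $V>0$, the map $a\mapsto\psi(\tau)$ is continuous and strictly increasing. It is $C^1$ except at the finitely many $a$ for which a test spike occurs at $0$, at $\tau$, or at a jump of $s$. Hence $\exp\Lambda_j(\tau)$ is the mean of $\partial\psi(\tau)/\partial a$ over $a$.

At the time $\tau_n$ when $\psi=n$, this derivative is multiplied by $V(0,\tau_n)/V(1,\tau_n)$. Therefore

$$\log\frac{\partial\psi(\tau)}{\partial a}=\int_0^\tau A_\psi\,d\sigma+\varepsilon\sum_{\tau_n\le\tau}\frac{A(0,\tau_n)-A(1,\tau_n)}{\omega^x(\tau_n)}+O(\varepsilon).\tag{13}$$

**Step 2: evaluation of (13).** We split $A$ into three parts using (5).

The first part, $P^{xx}U^x+P^{xy}U^y+Q^x$, is Lipschitz in $\tau$. Since $\tau_{n+1}-\tau_n=\varepsilon/\omega^x+O(\varepsilon^2)$, its contribution to the sum is a Riemann sum. By Lemma 1, this cancels its contribution to the integral up to $O(\varepsilon)$.

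The second part is $P^{xx}\langle f(\psi^x)\rangle/\mu^x$. By Lemma 1 and (9), its integrand in (13) may be replaced, with total error $O(\eta)$, by

$$\frac1{\mu^x}\int_0^1P^{xx}_\psi f\,d\psi=\frac1{\mu^x}\Big[\beta^{xx}-\tfrac12P^{xx}(0,\sigma)-\tfrac12P^{xx}(1,\sigma)\Big].$$

At $\tau_n$, exactly $j$ excitatory neurons have just fired and the others are about to. Thus $\langle f(\psi^x)\rangle=j/N-1/2+O(\eta)$ at that time. The integral and the sum together give $\bar\Lambda_j+O(\eta)$.

The third part is $P^{xy}\langle f(\psi^y)\rangle/\mu^y$. Its integral is $O(\eta)$ by Lemma 2. Its sum is $\varepsilon\sum\kappa(\tau_n)f_{n,a}$, where $f_{n,a}=\langle f(\psi^y(\tau_n))\rangle$.

By (9), $\tau_n=\sigma_n+O(\varepsilon\eta)$ and $|\psi_i^y(\tau_n)-Y_n|\le\delta$. Because $f(\psi)+\psi$ is nondecreasing, $f_{n,a}$ satisfies (11). The index sets for $\tau_n$ and $\sigma_n$ differ by $O(1)$ terms, and we put $f_{n,a}=f(Y_n)$ when $\tau_n$ does not exist. We obtain

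$$\log\frac{\partial\psi(\tau)}{\partial a}=\bar\Lambda_j(\tau)+\varepsilon S_a+O(\eta),\qquad S_a=\sum_{\sigma_n\le\tau}\kappa(\sigma_n)f_{n,a}.\tag{14}$$

**Step 3: the size of the sum.** Write $Y=g(X)$. Then $g_{XX}=\varepsilon\rho'/\omega^x+O(\varepsilon^2)$. We use van der Corput's estimate [4]: if $\lambda\le|g_{XX}|\le C\lambda$ on an interval of length $\ell$, with $0<\lambda\le1$, then

$$\sum f(g(n))=O(\ell\lambda^{1/3}+\lambda^{-1/2})$$

over the integers of that interval.

There are $O(R^{2/3})$ indices with $\sigma_n$ within $\varepsilon^{1/3}$ of a critical point of $\rho$. Divide the remaining indices into dyadic pieces at distance about $d\ge\varepsilon^{1/3}$ from the critical points. If there are no critical points, use one piece with $d=1$. Each piece has $\ell=O(Rd)$ and $\lambda\asymp d/R$, so it contributes

$$O\big(R^{2/3}d^{4/3}+(R/d)^{1/2}\big).$$

The total is $O(R^{2/3})$. The same bound holds for $g\pm\delta$. By (11) and summation by parts, $S_a=O(R^{2/3}+R\delta)=O(R^{2/3})$.

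It follows that $\exp(\varepsilon S_a)=1+\varepsilon S_a+O(\varepsilon^{2/3})$. Exponentiate (14), average over $a$, and take the logarithm. This gives (12), with $f_n$ the mean of $f_{n,a}$. ∎

## 4 Results

We apply these formulas first to theta neurons and then to general reset neurons. We end with two networks whose lattice sums come from a circle.

### 4.1 Theta Neurons

After rescaling the angle to $[0,1]$, the theta network of [3] has $G_i^k=0$ and

$$F^k=\cos^2\pi v+I^k\sin^2\pi v,\qquad I^k=a^k+b^ks^x-c^ks^y,$$

with positive coefficients. Here $\omega^k=\sqrt{I^k}$ and $\tan\pi\Psi^k=\omega^k\tan\pi v$. Consequently,

$$P^{kl}=\beta^{kl}(1-\cos2\pi\psi),\qquad \beta^{kx}=\frac{b^k}{2\omega^k},\qquad\beta^{ky}=-\frac{c^k}{2\omega^k},$$

$$\int_0^1P^{kl}(\psi,\tau)f(\psi+\phi)\,d\psi=-\frac{\beta^{kl}}{2\pi}\sin2\pi\phi.\tag{15}$$

In particular, solutions of (7) have bounded second derivatives. No prediction with that property can improve the exponents in Theorem 1.

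**Theorem 2.** *In a theta network with fixed $N\ge2$, suppose that $\rho-1$ has a zero of order $m\in\{1,2\}$ at $\tau_0\in[0,L)$. Start the inhibitory neurons in synchrony. Give the excitatory neurons fixed initial phases, the first two being distinct modulo $1$.*

*There is $c>0$ with the following property. If the functions $\phi_\varepsilon$ have second derivatives bounded uniformly in $\varepsilon$, then for all small $\varepsilon$,*

$$\sup_{[0,L]}|\theta_2^x-\theta_1^x-\phi_\varepsilon|\ge c\,\varepsilon^{1/(m+1)}.$$

*Proof.* Put $h=\varepsilon^{1/(m+1)}$ and $\tau=\tau_0+hz$, with $0\le z\le1$. The inhibitory neurons share one phase $\psi^y$. On this window, $\psi^y-\psi_i^x$ has variation $O(1)$ and equals

$$\xi_i+bz^{m+1}+O(h),$$

where $\xi_i$ is its value at $\tau_0$ and $b\ne0$ is fixed.

Apply Lemma 1 to (4), using (15) for the inhibitory sawtooth. The averages of all other terms are constant on the window up to $O(h)$. Subtracting the equations for $i=1,2$ gives

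$$\theta_2^x-\theta_1^x=(\text{affine in }z)-\frac{h\beta^{xy}(\tau_0)}{\pi\mu^y}\sin\pi(\xi_2-\xi_1)\int_0^z\cos(\xi+2\pi bz_1^{m+1})\,dz_1+O(h^2),$$

where $\xi=\pi(\xi_1+\xi_2)$.

By Theorem 1, $\xi_1-\xi_2$ converges to $(\vartheta_2^x-\vartheta_1^x)(\tau_0)$. This number does not depend on $\varepsilon$, and by uniqueness for (7) it is not an integer. The integral is not affine in $z$ for any $\xi$. By compactness in $\xi$ modulo $2\pi$, its uniform distance from the affine functions has a positive lower bound. Since $\phi_\varepsilon$ is affine on the window up to $O(h^2)$, the claim follows. ∎

Both cases occur. Take $\mu^x=\mu^y=1$, a short interval $[0,L]$, and

$$I^x=2+s^x-s^y,\qquad I^y=1+2s^x-s^y,$$

so that $I^y-I^x=s^x-1$. If $\bar s(0)=(1,1)$, then $(\bar s^x)'(0)=\sqrt2-1$, so $m=1$ and (D) holds. If $\bar s(0)=(1,2)$, then $(\bar s^x)'(0)=0$ and $(\bar s^x)''(0)=1/2$, so $m=2$.

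For theta neurons $\kappa=0$, and Lemma 3 reduces to

$$\Lambda_j(\tau)=\frac{b^x}{2\mu^x}\int_0^\tau\frac{d\sigma}{\omega^x}+O(\eta).$$

Under our assumptions, a tight excitatory cluster therefore spreads, whatever the fixed strength of inhibition. At a fixed point with equal rates, by contrast, inhibition can hold it together [3].

### 4.2 Integrate-and-Fire Neurons

Fix a network as in Section 3.2. Let $\operatorname{Err}(\varepsilon)$ be the supremum of $|\Lambda_j(\tau)-\bar\Lambda_j(\tau)|$ over $j$, $\tau$, $\alpha$ and all solutions clustered at $\alpha$.

**Theorem 3.** *For every such network, $\operatorname{Err}(\varepsilon)=O(\varepsilon^{1/3})$. If (D) holds, then*

$$\operatorname{Err}(\varepsilon)=O(\varepsilon^{1/2})\quad\Longleftrightarrow\quad\kappa\equiv0\text{ on }[0,L].$$

The proof needs a lower bound for lattice sums, which we establish in Appendix B. A *bump* is a smooth function that rises monotonically from $0$ to $1$ and then falls monotonically to $0$.

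**Lemma 4.** *Let $J\subset(0,L)$ be a closed interval of positive length on which $\rho'\ne0$. There is no constant $C_0$ such that, for all large $R$,*

$$\Big|\sum_n\chi(\sigma_n)f(Y_n)\Big|\le C_0R^{1/2}\tag{16}$$

*holds for all $\alpha$ and all bumps $\chi$ supported in $J$.*

*Proof of Theorem 3.* Both upper bounds follow from Lemma 3. For the converse, suppose that (D) holds, $\kappa\not\equiv0$, and $\operatorname{Err}(\varepsilon)=O(\varepsilon^{1/2})$. Since $\rho'$ has finitely many zeros, we can choose $J$ on which $\kappa\rho'\ne0$.

By (12), all partial sums of $\kappa(\sigma_n)f_n$ are $O(R^{1/2})$. For bumps supported in $J$, the variation of $\chi/\kappa$ is bounded independently of $\chi$. Summation by parts gives

$$\sum_n\chi(\sigma_n)f_n=O(R^{1/2}),$$

uniformly in $\chi$ and $\alpha$.

Changing $\alpha^y$ shifts every $Y_n$ by the same amount and leaves $\sigma_n$ fixed. With $\alpha^y+\delta$ in place of $\alpha^y$, Equation (11) gives $f_n\ge f(Y_n)-2\delta$. With $\alpha^y-\delta$, it gives $f_n\le f(Y_n)+2\delta$. Since $R\delta=O(R^{1/2})$, we obtain (16), contrary to Lemma 4. ∎

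For the leaky integrate-and-fire neuron $F^x=I-v$, with $I=a^x+b^xs^x-c^xs^y>1$, Equation (10) gives

$$\kappa=\frac{c^x}{\mu^yI(I-1)}.\tag{17}$$

Suppose that such neurons receive any inhibition at all and that (D) holds. Then their phases are predicted to within $O(\varepsilon^{1/2})$, but the growth of their gaps is not.

### 4.3 A Network That Counts Points in a Disc

The remainder in the Gauss circle problem is

$$E(R)=\#\{(m,n)\in\mathbb Z^2:m^2+n^2\le R^2\}-\pi R^2.$$

Hardy's conjecture states that $E(R)=O(R^{1/2+\nu})$ for every $\nu>0$.

Consider the autonomous reset network with $\mu^x=\mu^y=1$, $G^k=0$, and

$$F^x=\frac{3s^x-s^y}{1-\tanh(s^y/2)\,\ell(v)},\qquad F^y=5s^x-s^y,\tag{18}$$

where $\ell(v)=20v^3-30v^2+12v-1$. This shifted Legendre polynomial satisfies

$$|\ell|\le1\text{ on }[0,1],\qquad \ell(0)=-1,\qquad\ell(1)=1,\qquad\int_0^1\ell\,dv=\int_0^1v\ell\,dv=0.$$

The rates are therefore $3s^x-s^y$ and $5s^x-s^y$, and the mean field is linear. On $[0,\pi/4]$ it has the solution

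$$\bar s^x=\tfrac12(\cos\tau+\sin\tau),\qquad\bar s^y=\tfrac12(\cos\tau+3\sin\tau),$$

along which

$$\omega^x=\cos\tau,\qquad\omega^y=2\cos\tau+\sin\tau.\tag{19}$$

Both rates are positive, and $\rho=2+\tan\tau$ has no critical point. Thus $\eta=\varepsilon^{1/2}$.

**Theorem 4.** *For network (18) and this mean field solution, the prediction is $\bar\Lambda_j\equiv0$. For every $N\ge2$, every $j$, and every solution clustered at $\alpha=(0,-1/\varepsilon)$,*

$$\Lambda_j(\pi/4)=\frac\varepsilon8\,E(1/\varepsilon)+O(\varepsilon^{1/2}).\tag{20}$$

*Choose any one such solution for each small $\varepsilon$. Then:*

1. *For $0<a\le1/2$, we have $\Lambda_j(\pi/4)=O(\varepsilon^a)$ if and only if $E(R)=O(R^{1-a})$. In particular, this bound holds for every $a<1/2$ if and only if Hardy's conjecture is true.*
2. *Along one sequence $\varepsilon\to0$, we have $\Lambda_j(\pi/4)\le-c\,\varepsilon^{1/2}(\log1/\varepsilon)^{1/4}$ with $c>0$. Along another, $\varepsilon^{-1/2}\Lambda_j(\pi/4)\to+\infty$.*

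*Proof.* **Step 1: the predicted phases.** Put $b=\tanh(\bar s^y/2)$ and $M(v)=\int_0^v\ell$. Then $\Psi^x=v-bM(v)$ and $\Psi^y=v$. Hence $P^{xx}=3$ and $P^{yy}=-1$. These are constants, so $H^x=H^y=0$ and $\bar\Lambda_j=0$.

Also $B^y=0$, and

$$B^x=-b'\int_0^1M(1-b\ell)\,dv=0,$$

because $\int M=-\int v\ell=0$ and $\int M\ell=M(1)^2/2=0$. It follows that $\gamma=u=0$, so

$$X=R\sin\tau,\qquad Y=2R\sin\tau-R\cos\tau.$$

Thus $Y_n=2n-y_n$ for $0\le n\le R/\sqrt2$, where $y_n=\sqrt{R^2-n^2}$. Moreover, $F^x(0,s)/F^x(1,s)=e^{-s^y}$, so $\kappa=-1$.

**Step 2: nearly coincident spikes.** By (11), $f_n=-f(y_n)+O(\delta)$ unless $y_n$ is within $\delta=O(R^{-1/2})$ of an integer $m$. Each exception gives a lattice point with

$$|m^2+n^2-R^2|\le3R\delta=O(R^{1/2}).$$

Let $r_2(k)$ count the representations of $k$ as a sum of two squares. Shiu's theorem [5], applied to the multiplicative function $r_2/4$, gives

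$$\sum_{z-h<k\le z}r_2(k)\le\frac{Ch}{\log z}\exp\Big(\sum_{p\le z}\frac{r_2(p)}{4p}\Big)=O(h),\qquad z^{1/5}<h\le z,$$

where $p$ runs over primes. Taking $z\asymp R^2$ and $h\asymp R^{1/2}$ shows that there are $O(R^{1/2})$ exceptions.

**Step 3: the lattice count.** We recall a classical computation. Put $T=R/\sqrt2$ and $K=\lfloor T\rfloor$. The number of lattice points in the disc is

$$1+4\lfloor R\rfloor+8\sum_{n=1}^K\lfloor y_n\rfloor-4K^2.$$

The derivative of $\sqrt{R^2-x^2}$ is bounded and monotone on $[0,T]$. Euler summation therefore gives

$$\sum_{n=1}^Ky_n=\frac{\pi R^2}8+\frac{R^2}4+Tf(T)-\frac R2+O(1).$$

Substituting $\lfloor y_n\rfloor=y_n-\frac12+f(y_n)$ and $K+\frac12=T+f(T)$, we find $E(R)=8\sum_{n=1}^Kf(y_n)+O(1)$. Together with Step 2, this yields

$$\sum_nf_n=-\tfrac18E(R)+O(R^{1/2}).\tag{21}$$

Equations (12) and (21), with $\kappa=-1$, prove (20). Statement 1 is immediate. Statement 2 follows from two known results. Hardy [6] proved that $E(R)\le-cR^{1/2}(\log R)^{1/4}$ for arbitrarily large $R$, and Ingham [7] proved that $\limsup E(R)/R^{1/2}=+\infty$. ∎

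Whenever $|E(R)|$ exceeds a fixed multiple of $R^{1/2}$, its sign decides the outcome at $\tau=\pi/4$. A surplus of lattice points widens every excitatory gap, and a deficit narrows every one.

### 4.4 Leaky Neurons with Slow Input

The excitatory neuron in (18) was designed to make $\kappa$ constant. With a suitable slow current, the same obstruction appears for standard leaky neurons.

**Corollary 5.** *Fix any $\mu^k>0$ and weights $b^k,c^k$ with $c^x\ne0$. There are smooth inputs $J^k(\tau)$ and $G^k(\tau)$, and a mean field solution on $[0,\pi/4]$, such that the reset network*

$$\frac{dv_i^k}{dt}=-v_i^k+b^ks^x-c^ks^y+J^k(\tau)+\varepsilon G^k(\tau)$$

*satisfies $\operatorname{Err}(\varepsilon)\ge c\,\varepsilon|E(1/\varepsilon)|-C\varepsilon^{1/2}$, with $c>0$, for every $N\ge2$.*

*Proof.* Prescribe the rates (19) and solve the resulting linear equations (3) for $\bar s$. Choose $J^k$ so that

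$$b^k\bar s^x-c^k\bar s^y+J^k=(1-e^{-1/\omega^k})^{-1}.$$

This current produces the prescribed rate. The input $G^k$ enters $B^k$ with the positive coefficient $\int_0^1\Psi_v^k\,d\psi$, so we can choose it to make $B^k+H^k(0,\tau)/\mu^k=0$.

Then $\gamma=u=0$, and (21) holds for solutions clustered at $(0,-R)$. By (17), $\kappa$ has no zero. Summation by parts in (12) gives $\varepsilon|\sum f_n|\le C(\operatorname{Err}(\varepsilon)+\varepsilon^{1/2})$, and the claim follows. ∎

## 5 Discussion

We have shown that the program of [3] extends to mean field motions of order one, under the assumptions of Section 2. The phases are predicted with the sharp errors of Theorems 1 and 2. The growth of small gaps has a further error, which is a lattice point remainder. Through (20), bounds for the circle problem become bounds for a neural network. For example, Huxley's estimate $E(R)=O(R^{131/208+\nu})$ [8] gives an error $O(\varepsilon^{0.37})$ in Theorem 4. Recent work on upper bounds [9, 10] and lower bounds [11] transfers in the same way.

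Several elements of this study have precedents. The sawtooth representation and the interaction functions come from [2, 3]. Kurebayashi, Shirasaka and Nakao [12] and Park and Ermentrout [13] derived phase models for large, slow, externally prescribed changes of a parameter. Here the modulation may be generated by the network itself, and the ratio of the rates passes through infinitely many resonances.

Square root errors from passage through resonance go back to Arnold [14]; see Neishtadt's survey [15]. Theorems 1 and 2 adapt that mechanism to discontinuous coupling. Theorem 3 shows that the derivative of the flow of a reset neuron need not obey the square root law, even when every resonance is crossed transversally.

The test neuron is the device behind the evaporation exponent of Pikovsky, Popovych and Maistrenko [16]. The reset factor in (13) is standard in Lyapunov exponents of integrate-and-fire models [17]. The alignment of phases in Appendix B follows Hardy [6], and Nowak [18] proved lower bounds of this kind for convex domains. Our curves are not exact dilations, because of the correction $\gamma$, and this requires an additional step. The role of arithmetic conditions at inflection points is familiar from Colin de Verdière [19]. O'Keeffe [20] found a different arithmetic effect in pulse-coupled oscillators, governed by the prime factors of the network size. We know of no earlier connection between neural synchrony and the circle problem.

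The results have limits. They concern bounded intervals of slow time and say nothing about asymptotic stability. They exclude silent episodes, as well as the resonant small-amplitude regime of [3]. The identity (20) holds for a designed network with prepared initial data. For general reset networks satisfying (D) with $\kappa\not\equiv0$, we place the optimal exponent between $1/3$ and $1/2$ and rule out the bound $O(\varepsilon^{1/2})$. Proving accuracy $\varepsilon^{1/2-o(1)}$ for this whole class would prove Hardy's conjecture.

## Appendix A: Averaging Estimates

*Proof of Lemma 1.* Divide $J$ into $O(1/\varepsilon)$ intervals on which $\psi$ advances by one, and a remainder of length $O(\varepsilon)$. Let $V_n$ be the variation of $\Delta$ on the $n$th interval, and freeze $\tau$ and $\Delta$ at its left endpoint.

Freezing changes the integrand by $O(\varepsilon+V_n)$, except on a set of phases of measure $O(V_n)$. Also $d\tau=(\varepsilon/\omega^k+O(\varepsilon^2))\,d\psi$. On this interval, both integrals in the lemma therefore equal $\varepsilon/\omega^k$ times the frozen mean, up to $O(\varepsilon^2+\varepsilon V_n)$. Summing over $n$ proves the lemma. ∎

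*Proof of Lemma 2.* Our conditions on $\rho$, including (D), are preserved by $\rho\mapsto1/\rho$. We may thus assume that $\psi$ belongs to population $x$. Write $e(z)=e^{2\pi iz}$ and $\mathcal L=\log(1/\varepsilon)$.

**Truncation.** The function $A$ is the sum of $(A(0,\sigma)-A(1,\sigma))f$ and a function with Fourier coefficients $O(p^{-2})$. Truncate the Fourier series of $A$ and $f$ at frequency $1/\varepsilon$. Both phases have speed comparable to $1/\varepsilon$, so each truncation error has norm $O(\varepsilon^{1/2})$ in $L^2(d\sigma)$. By the Cauchy–Schwarz inequality, the integral changes by $O(\varepsilon^{1/2})$.

It remains to bound

$$\sum_{1\le q\le1/\varepsilon}\ \sum_{|p|\le1/\varepsilon}\frac{|I_{pq}|}{q(1+|p|)},\qquad I_{pq}=\int_0^\tau b_{pq}\,e\Big(\frac{q\Theta^y-p\Theta^x}\varepsilon\Big)d\sigma.\tag{22}$$

The amplitude $b_{pq}$ contains the normalized Fourier coefficient and the slow parts of the phases. It satisfies $|b_{pq}|\le C$ and $|b_{pq}'|\le C(|p|+q)$. Put $r=p/q$.

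**Nonresonant terms.** If $r\notin[\frac12\min\rho,\,2\max\rho]$, then $|q\omega^y-p\omega^x|\ge c(|p|+q)$. Integration by parts gives $I_{pq}=O(\varepsilon)$. These terms contribute $O(\varepsilon\mathcal L^2)$ to (22).

**A single remaining term.** Now $p\asymp q$. Let $d(r)$ be the smaller of $1$ and the distance from $r$ to the critical values of $\rho$, with $d=1$ if there are none. Nondegeneracy gives $|\rho'|\ge c\,d(\rho)^{1/2}$, and $\rho$ has finitely many intervals of monotonicity. Hence

$$\operatorname{meas}\{|\rho-r|<h\}\le Ch\,(h+d(r))^{-1/2}.\tag{23}$$

Let $\varepsilon\le h\le1$. The set $\{|\rho-r|\ge h\}$ splits into boundedly many intervals on which $\rho$ is monotone. Integration by parts bounds their contribution to $I_{pq}$ by

$$\frac{C\varepsilon}{qh}+C\varepsilon\int_{|\rho-r|\ge h}\frac{d\sigma}{|\rho-r|}.$$

We estimate the last integral dyadically with (23), and use (23) again on the complementary set. This gives

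$$|I_{pq}|\le C\Big[\frac{h+\varepsilon\mathcal L}{\sqrt{h+d(r)}}+\frac\varepsilon{qh}\Big].$$

The choices $h=\varepsilon^{2/3}$ and $h=(\varepsilon/q)^{1/2}$ yield, respectively,

$$|I_{pq}|\le C\varepsilon^{1/3},\qquad |I_{pq}|\le C\,d(r)^{-1/2}\big[(\varepsilon/q)^{1/2}+\varepsilon\mathcal L\big].\tag{24}$$

**Summation.** For fixed $q$, the sum of $d(p/q)^{-1/2}$ over those $p\asymp q$ with $d(p/q)\ge1/q$ is $O(q)$. Their total contribution to (22) is at most

$$C\sum_{q\le1/\varepsilon}q^{-1}\big[(\varepsilon/q)^{1/2}+\varepsilon\mathcal L\big]=O(\varepsilon^{1/2}).$$

Boundedly many $p$ remain for each $q$. By the first bound in (24), they contribute $O(\varepsilon^{1/3})$. Under (D) we have $d(r)^{-1/2}\le Cq^{5/4}$, and the second bound gives instead

$$C\sum_{q\le1/\varepsilon}q^{-3/4}\big[(\varepsilon/q)^{1/2}+\varepsilon\mathcal L\big]=O(\varepsilon^{1/2}).\qquad∎$$

## Appendix B: Large Values of the Lattice Sum

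*Proof of Lemma 4.* Suppose that (16) holds. Average it over shifts of $\alpha^y$ against a Fejér kernel, which is nonnegative and has mass one. For every positive integer $K$, we get

$$\Big|\sum_{q=1}^K\frac{1-q/K}{\pi q}\operatorname{Im}\sum_n\chi(\sigma_n)e(qY_n)\Big|\le C_0R^{1/2}.\tag{25}$$

**Stationary phase.** For $r\in\rho(J)$, let $\tau_r\in J$ solve $\rho(\tau_r)=r$, and set

$$h_0(r)=\Theta^y(\tau_r)-r\Theta^x(\tau_r),\qquad h_1(r)=\alpha^y-r\alpha^x+\gamma^y(\tau_r)-r\gamma^x(\tau_r).$$

Then $dh_0/dr=-\Theta^x(\tau_r)$ and $d^2h_0/dr^2=-\omega^x/\rho'\ne0$.

Fix $q$, $\chi$ and $\alpha$, and let $R\to\infty$. Poisson summation gives

$$\sum_n\chi(\sigma_n)e(qY_n)=\sum_{p\in\mathbb Z}\int\chi\,e(qY-pX)\,dX.$$

For $|p|>2q\max\rho$, two integrations by parts bound the integral by $O(R^{-1}p^{-2})$. Applying stationary phase to the finitely many other terms, we obtain

$$\frac1{\sqrt R}\sum_n\chi(\sigma_n)e(qY_n)=\sum_{r=p/q\in\rho(J)}\chi(\tau_r)\sqrt{\frac{\omega^x(\tau_r)}{q|\rho'(\tau_r)|}}\;e\big(q[Rh_0(r)+h_1(r)]\pm\tfrac18\big)+o(1).\tag{26}$$

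The sign is that of $\rho'$ on $J$, so it is the same in every term.

**Aligning the terms.** Let $\tau_*$ be the midpoint of $J$ and let $r_*=\rho(\tau_*)$. Choose a real number $R_0$ so that the second derivative of $R_0h_0+h_1$ vanishes at $r_*$. This choice does not involve $\alpha$. Then choose $\alpha^x$ and $\alpha^y$ so that the first derivative and the value vanish too. Thus

$$R_0h_0(r)+h_1(r)=O(|r-r_*|^3).$$

Put $\lambda=c_1K^{-1/3}$. Let $\chi$ be a bump that is supported in $|\tau-\tau_*|\le\lambda$ and equals $1$ for $|\tau-\tau_*|\le\lambda/2$. If $c_1$ is small, independently of $K$, every nonzero term in (26) with $q\le K$ satisfies

$$q\,|R_0h_0(r)+h_1(r)|\le\tfrac1{32}.$$

There are finitely many such terms. By Dirichlet's simultaneous approximation theorem, there are arbitrarily large $R$ for which all the corresponding numbers $(R-R_0)qh_0(p/q)$ lie within $1/32$ of integers.

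For these $R$, every argument of $e(\cdot)$ on the right of (26) is within $1/16$ of $\pm1/8$ modulo one. The imaginary parts of these exponentials then have a common sign and magnitude at least $\sin(\pi/8)$.

**Counting.** For large $K$ and each $q\in[K/4,K/2]$, at least $cK^{2/3}$ values of $p$ have $\chi(\tau_{p/q})=1$. Each contributes at least $cK^{-3/2}R^{1/2}$ to the left side of (25), and no main term has the opposite sign. Letting $R\to\infty$ through the chosen values gives

$$C_0\ge cK\cdot K^{2/3}\cdot K^{-3/2}=cK^{1/6},$$

with $c>0$ independent of $K$. This is impossible for large $K$. ∎

## References

1. B. Ermentrout, Reduction of conductance-based models with slow synapses to neural nets, *Neural Comput.* 6 (1994), 679–695.
2. J. J. Rubin, J. E. Rubin and G. B. Ermentrout, Analysis of synchronization in a slowly changing environment: how slow coupling becomes fast weak coupling, *Phys. Rev. Lett.* 110 (2013), 204101.
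3. Y. Park and G. B. Ermentrout, A multiple timescales approach to bridging spiking- and population-level dynamics, *Chaos* 28 (2018), 083123; arXiv:1808.05148.
4. E. Krätzel, *Lattice Points*, Kluwer, 1988.
5. P. Shiu, A Brun–Titchmarsh theorem for multiplicative functions, *J. Reine Angew. Math.* 313 (1980), 161–170.
6. G. H. Hardy, On Dirichlet's divisor problem, *Proc. London Math. Soc.* (2) 15 (1916), 1–25.
7. A. E. Ingham, On two classical lattice point problems, *Proc. Cambridge Philos. Soc.* 36 (1940), 131–138.
8. M. N. Huxley, Exponential sums and lattice points III, *Proc. London Math. Soc.* (3) 87 (2003), 591–609.
9. X. Li and X. Yang, An improvement on Gauss's circle problem and Dirichlet's divisor problem, arXiv:2308.14859.
10. X. Cen, X. Gao, C. Zhang and J. Zhang, A new bound for the Gauss circle problem, arXiv:2610.21730.
11. Y. Lamzouri, Sharp omega results for the divisor and circle problems, arXiv:2605.21476.
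12. W. Kurebayashi, S. Shirasaka and H. Nakao, Phase reduction method for strongly perturbed limit cycle oscillators, *Phys. Rev. Lett.* 111 (2013), 214101.
13. Y. Park and B. Ermentrout, Weakly coupled oscillators in a slowly varying world, *J. Comput. Neurosci.* 40 (2016), 269–281.
14. V. I. Arnold, Conditions for the applicability, and estimate of the error, of an averaging method for systems which pass through states of resonance in the course of their evolution, *Dokl. Akad. Nauk SSSR* 161 (1965), 9–12.
15. A. I. Neishtadt, Averaging, passage through resonances, and capture into resonance in two-frequency systems, *Russian Math. Surveys* 69 (2014), 771–843.
16. A. Pikovsky, O. Popovych and Yu. Maistrenko, Resolving clusters in chaotic ensembles of globally coupled identical oscillators, *Phys. Rev. Lett.* 87 (2001), 044102.
17. S. Coombes, Liapunov exponents and mode-locked solutions for integrate-and-fire dynamical systems, *Phys. Lett. A* 255 (1999), 49–57.
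18. W. G. Nowak, An Ω-estimate for the lattice rest of a convex planar domain, *Proc. Roy. Soc. Edinburgh Sect. A* 100 (1985), 295–299.
19. Y. Colin de Verdière, Nombre de points entiers dans une famille homothétique de domaines de $\mathbb R^n$, *Ann. Sci. École Norm. Sup.* (4) 10 (1977), 559–575.
20. K. P. O'Keeffe, Arithmetic of the sync basin for pulse-coupled oscillators, arXiv:2609.01668.
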